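\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Square-Root Law for the Manipulability of\\ Deferred Acceptance in Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How often can a college that knows all preferences manipulate a stable matching mechanism? We study this question in random markets with complete lists, $n$ students and at most $n$ seats. Suppose that students are drawn independently from a mixed logit model with bounded weights, and that a constant fraction of them stays unmatched. Under every stable mechanism, a college whose capacity $q\ge2$ is not much smaller than those of its rivals can manipulate with probability $\Theta(\min\{1,q^2/n\})$. Yet it has several stable sets of students with probability only $O(q/n)$. Incentives thus fail at capacity $\sqrt n$, where the core is still small. For uniformly random preferences and many colleges of equal, polynomially bounded capacity, with $\Theta(n)$ seats in total, we find the exact limiting fraction of colleges that can manipulate college-proposing deferred acceptance. For fixed capacities and a constant fraction of unmatched students, we also find the limiting frequency of manipulable instances under both variants of the algorithm.
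\end{abstract}

\maketitle

\section{Introduction}

Universities, public schools and residency programs often fill their seats through a clearinghouse that runs the \emph{deferred acceptance algorithm} (DAA) of Gale and Shapley~\cite{GS}. The algorithm returns a matching that is stable for the submitted preferences. This guarantee is worth most when the submissions are truthful, and no stable mechanism makes truthfulness a dominant strategy for colleges with several seats~\cite{Roth85}.

The usual reassurance is that large markets have almost unique stable matchings and offer few opportunities to manipulate~\cite{RP,IM,KP}. Aziz, Seedig and von Wedel~\cite{ASW} gave reason for doubt. They studied colleges that reorder a complete list so as to obtain a set of students that is better under \emph{every} responsive preference. In their simulations a large share of the instances was manipulable in this strong sense. Two questions remain. \emph{Does this susceptibility persist in large markets? How large must a college be before it is likely to have a manipulation?}

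We answer both for random markets with $n$ students, $m$ colleges, complete lists and at most $n$ seats.

Our main result is a square-root law (Theorem~\ref{thm:sqrt}). It concerns mixed logit markets with bounded weights in which a constant fraction of the students stays unmatched. Consider a college of capacity $q\ge2$ that is not much smaller than its rivals. Under every stable mechanism it can manipulate with probability
\[
\Theta\bigl(\min\{1,q^2/n\}\bigr).
\]
The upper bound holds even if the college may drop students, underreport its capacity and have any responsive preference. In contrast, the college has several stable sets of students with probability $O(q/n)$. For $\sqrt n\le q=o(n)$, it therefore has a vanishing market share and almost always a unique stable set, but it can manipulate with constant probability. With equal capacities, the transition occurs when the number of seats per college is comparable to the number of colleges.

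We then compute exact limits under impartial culture, for $m\to\infty$ colleges of equal capacity $q\le m^{O(1)}$ and a positive limiting ratio of seats to students. The fraction of colleges that can manipulate college-proposing DAA converges to an explicit function of this ratio and of $q/m$ (Theorem~\ref{thm:fraction}). It is $1-1/e$ in balanced markets with $q/m\to\infty$. For fixed $q\ge2$ we obtain the statistic measured in~\cite{ASW}, the frequency of manipulable instances (Theorem~\ref{thm:poisson}). If a constant fraction of the students is unmatched, it has an explicit limit strictly between $0$ and $1$ for each variant of DAA. In balanced markets it tends to $1$ under college-proposing DAA. Finally, Theorem~\ref{thm:few} gives the limit for a fixed number of large colleges with excess demand and any positive continuous density of student types.

The proofs rest on one object. The rejection chains at the college-optimal stable matching form a forest on the colleges. Given the admission cutoffs, this is a weighted random spanning forest, and manipulations can be counted in it.

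\section{Related Work}

Roth and Peranson~\cite{RP} observed small cores and few opportunities to manipulate in the medical match. Immorlica and Mahdian~\cite{IM} explained this for one-to-one markets with short lists. The closest theorem to ours is due to Kojima and Pathak~\cite{KP}. Using dropping strategies and rejection chains, they showed that the fraction of colleges that can manipulate vanishes when capacities and students' lists are bounded. Storms~\cite{Storms} extended their result to substitutable preferences satisfying the law of aggregate demand. These papers allow more general college preferences than we do, so our upper bound does not contain theirs. We treat complete lists and all sizes of capacity, and we prove matching lower bounds and exact limits.

For one-to-one markets with complete lists, Ashlagi, Kanoria and Leshno~\cite{AKL} showed that any imbalance collapses the core, and Pittel~\cite{Pittel} computed the expected number of stable matchings. Lee~\cite{Lee} and Gimbert, Mathieu and Mauras~\cite{GMM} treated correlated preferences. For agents with one seat, a small core directly limits manipulation. Our results measure how far this implication fails for colleges.

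Other obstacles to truthfulness in large markets are known. Azevedo~\cite{Azevedo} showed that firms with a non-negligible market share may profit from reducing capacity. Bir\'o et al.~\cite{Biro} showed that financial aid creates large cores and room for manipulation. Our manipulations need neither market share nor contracts, and they leave no seat empty.

Teo, Sethuraman and Tan~\cite{TST} introduced the algorithmic study of manipulation with complete lists, and Aziz et al.~\cite{ASW} extended it to colleges. Gokhale et al.~\cite{Gokhale} compared preference and capacity manipulations and suggested studying how often they are available. Pathak and S\"onmez~\cite{PS} showed that the college-optimal mechanism is the least manipulable stable mechanism for colleges. Lemma~\ref{lem:compare} adapts this comparison to complete lists.

We borrow several tools: rotations~\cite{IL}, conditioning on the scores of matched pairs as in the integral formulas of Knuth and Pittel (see~\cite{Pittel}), the coupon-collector view of DAA~\cite{LBW}, resuming DAA after a forced rejection~\cite{KMP,IM,AKL}, and cycle popping~\cite{DBW,PW}. The Poisson branching limit of uniform random trees is due to Grimmett~\cite{Grimmett}.

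\section{Model}

A market has a set $C$ of $m\ge2$ colleges and a set $S$ of $n$ students. College $c$ has capacity $q_c\ge1$ and a strict ranking $>_c$ of all students. Each student strictly ranks all colleges and prefers each of them to being unmatched. Throughout, $Q=\sum_cq_c\le n$. A \emph{stable mechanism} $\psi$ returns a matching that is stable for the reports. We write $\psi(c)$ for the set that $c$ receives under truthful reports.

\paragraph{Manipulation}
A set $Y$ \emph{dominates} a different set $Y'$ of the same size if, for each $i$, the $i$-th best student of $Y$ is at least as good for $c$ as the $i$-th best student of $Y'$. Following~\cite{ASW}, $c$ \emph{can manipulate} $\psi$ if some complete list gives it a set that dominates $\psi(c)$, while everyone else is truthful. A market is \emph{manipulable} if some college can manipulate.

For upper bounds we use a weaker notion. College $c$ \emph{can gain} under $\psi$ if some list, possibly incomplete, together with some capacity at most $q_c$, gives it a set that is better under at least one responsive extension of $>_c$. A college that can manipulate can also gain.

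\paragraph{Random Markets}
The \emph{type} of a student consists of her ranking and a score $z_c$ at each college $c$. Colleges prefer lower scores. Types are independent and identically distributed, and the scores have a joint density.

In a \emph{logit market} with parameter $K>1$, each student first draws weights $(a_c,v_c)_{c\in C}\in[1,K]^{2m}$ from an arbitrary common distribution. She then draws independent exponential variables $z_c$ and $y_c$ with rates $a_c$ and $v_c$, and ranks the colleges by increasing $y_c$. The weights may be correlated in any way, so they can express ability, popularity, location or fit.

Under \emph{impartial culture}, all $z_c$ and $y_c$ are independent and uniform on $[0,1]$. This yields the same rankings as a logit market with equal weights.

\section{Deferred Acceptance and the Offer Forest}

In college-proposing DAA, a college with a vacancy proposes to the best student it has not yet approached, and each student holds her best proposal so far. The student-proposing variant exchanges the roles. We use three classical facts, which also hold for incomplete lists~\cite{RS}.
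\begin{itemize}
\item[(F1)] The order of the proposals does not affect the outcome.
\item[(F2)] College-proposing DAA gives each student her worst stable assignment, and student-proposing DAA gives her the best.
\item[(F3)] All stable matchings match the same students and fill the same number of seats at each college.
\end{itemize}
With complete lists and $Q\le n$, every stable matching fills all seats. Let $\mu$ be the truthful outcome of college-proposing DAA.

\paragraph{Offers and Arrows}
Let $\nu$ fill all seats. The \emph{marginal student} $w_\nu(c)$ is the worst student of $\nu(c)$. College $c$ makes a \emph{$\nu$-offer} to $w_\nu(c)$ and to every better student. Then $\nu$ is stable if and only if every student with an offer is assigned to her best one. Let $\sigma_\nu(s)$ be the second-best offer of a matched student $s$, or $0$ if she has only one. We draw an \emph{arrow} from each college $c$ to $\sigma_\nu(w_\nu(c))$. For $\nu=\mu$ we omit the subscript.

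\begin{lemma}\label{lem:shrink}
Let $\nu$ be stable. Run college-proposing DAA with all colleges truthful, except that one college may list only some of the students to whom it makes $\nu$-offers. Then every proposal is a $\nu$-offer.

Suppose also that the run fills all seats. Let $A$ be the set of truthful colleges $e$ that do not propose to $w_\nu(e)$. If a student does not receive her $j\ge1$ best $\nu$-offers, then she has a $(j+1)$-th $\nu$-offer, and it comes from $A$ or from the deviating college.
\end{lemma}
\begin{proof}
The first proposal that is not a $\nu$-offer would come from a truthful college $e$ that has been rejected by a student of $\nu(e)$. That student would have a $\nu$-offer better than $e$, contrary to stability.

Hence only the $Q$ students matched by $\nu$ receive proposals. If all seats are filled, all of them are matched, so the $(j+1)$-th offer exists. Suppose that it comes from a truthful college $e\notin A$. Then $e$ makes all its $\nu$-offers. It ends with this student and with all of $\nu(e)$, which exceeds its capacity.
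\end{proof}

The next lemma is the familiar description of an extreme stable matching by the absence of rotations.

\begin{lemma}\label{lem:acyclic}
A stable matching $\nu$ equals $\mu$ if and only if its arrows contain no cycle.
\end{lemma}
\begin{proof}
Given a cycle, move the marginal student of each of its colleges to the next college. No new offers arise, and each moved student loses her best offer and receives her second. The result is stable and worse for these students, so $\nu\ne\mu$ by (F2).

Conversely, apply Lemma~\ref{lem:shrink} to the truthful run. If $\nu\neq\mu$, then $A$ is nonempty. The arrow from each college of $A$ leads into $A$, so there is a cycle.
\end{proof}

The arrows of $\mu$ thus form a tree on $C\cup\{0\}$ directed towards $0$. We call it the \emph{offer forest} on $C$. A college $d$ is a \emph{child} of $c$ if $d\to c$. The subtree $T_c$ consists of $c$ and all colleges whose path to $0$ passes through $c$.

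\paragraph{Returns, Swaps and Detours}
A \emph{return} at $c$ is a student $t\in\mu(c)$ with $\sigma(t)\in T_c$. By Lemma~\ref{lem:acyclic}, $t\ne w(c)$. The return determines a path
\[
\sigma(t)=d_1\to d_2\to\dots\to d_k\to c
\]
and has \emph{length} $k$. It is a \emph{swap} if $w(d_k)>_ct$. It is a \emph{detour} if $w(d_k)$ has a third-best offer and that offer lies in $T_c$.

Call a set \emph{attainable} for $c$ if $c$ receives it in a matching that is stable for some report of $c$.

\begin{lemma}\label{lem:swap}
If there is a swap at $c$, then some attainable set dominates $\mu(c)$. If some attainable set dominates $\mu(c)$, then there is a swap or a detour at $c$.
\end{lemma}
\begin{proof}
Given a swap, move $t$ to $d_1$, move $w(d_i)$ to $d_{i+1}$ for $i<k$, and move $w(d_k)$ to $c$. Let $c$ rank its new set first. No new offers arise, and each moved student loses her best offer and receives her second. So the matching is stable for this report, and the new set dominates $\mu(c)$.

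Now let an attainable set $Y$ dominate $\mu(c)$. The matching that gives $Y$ to $c$ stays stable if $c$ lists only $Y$. It fills all seats, since a vacancy at another college would force all $n\ge Q$ students to be matched. By (F3), the run in which $c$ lists only $Y$ fills all seats and gives $Y$ to $c$. No student of $Y$ is worse than $w(c)$, so Lemma~\ref{lem:shrink} applies with $\nu=\mu$. Every arrow from $A$ leads into $A\cup\{c\}$, and hence $A\subseteq T_c$.

Let $t$ be the worst student of $\mu(c)\setminus Y$. By dominance, every student of $Y\setminus\mu(c)$ is better than $t$. Student $t$ misses her best offer, so $\sigma(t)\in A$. Thus $t$ is a return, and its last college $d_k$ lies in $A$. If $w(d_k)\in Y$, the return is a swap. Otherwise $w(d_k)$ misses her two best offers, $d_k$ and $c$. Her third then lies in $A$, and the return is a detour.
\end{proof}

\begin{lemma}\label{lem:compare}
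College $c$ can manipulate college-proposing DAA if and only if an attainable set dominates $\mu(c)$. If $n>Q$, then $c$ can manipulate a stable mechanism $\psi$ if and only if it can manipulate college-proposing DAA or $\psi(c)\ne\mu(c)$.
\end{lemma}
\begin{proof}
Let $c$ attain a set $Y$ of size $q_c$ in a matching $\nu$. Then $\nu$ is stable for every complete list that begins with $Y$. By Lemma~\ref{lem:shrink}, applied to the reported preferences, college-proposing DAA gives $Y$ to $c$.

If $n>Q$, let $c$ place directly after $Y$ a student $u$ who is unmatched in $\nu$. By (F3), $u$ is unmatched in every stable matching for this report. So $c$ must fill its seats with students listed above $u$, and every stable mechanism gives it $Y$.

It remains to note that $\mu(c)$ is attainable and equals or dominates $\psi(c)$. Indeed, by (F2), a student of $\psi(c)\setminus\mu(c)$ prefers $c$ to her assignment under $\mu$. She is therefore worse than $w(c)$.
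\end{proof}

The experiments in~\cite{ASW} found more manipulable instances under college-proposing DAA than under student-proposing DAA. By Lemma~\ref{lem:compare}, an exhaustive search cannot give this ordering when there are more students than seats.

\paragraph{Illustrative Example}
Let $q_c=2$ and $q_d=1$, with rankings $s>_ct>_cr>_cu$ and $t>_ds>_dr>_du$. Student $s$ prefers $d$, and the others prefer $c$. The unique stable matching has $\mu(c)=\{t,r\}$ and $\mu(d)=\{s\}$. The forest is $d\to c\to0$, and $\sigma(t)=d$. Since $s>_ct$, student $t$ is a swap. By reporting $s,r,u,t$, college $c$ obtains $\{s,r\}$ under every stable mechanism.

\paragraph{The Law of the Forest}
In a random market, let the \emph{cutoff} $x_c$ be the score of $w(c)$ at $c$, and let $X=\sum_cx_c$. Given $x$, a type has an offer from $c$ if $z_c\le x_c$. We use three conditional laws of a type:
\begin{itemize}
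\item $\cL_0$, given that it has no offer;
\item $\cL_c$, given that its best offer is $c$;
\item $\cL_c^*$, given that its best offer is $c$ and $z_c=x_c$.
\end{itemize}
Let $P(c,e)$ be the probability under $\cL^*_c$ that the second-best offer is $e\in C\cup\{0\}$.

\begin{lemma}\label{lem:law}
Condition on $\mu$, the marginal students and $x$. The unmatched students have law $\cL_0$, and the non-marginal students of $c$ have law $\cL_c$. All these types are independent of each other and of the marginal students. The marginal students have the product law $\bigotimes_c\cL^*_c$, conditioned on their arrows containing no cycle. In particular, each forest has probability proportional to $\prod_{c\to e}P(c,e)$.
\end{lemma}
\begin{proof}
Fix a matching $\nu$ that fills all seats, one student from each set $\nu(c)$, and the score $x_c$ of that student at $c$. By Lemma~\ref{lem:acyclic}, these are $\mu$, its marginal students and its cutoffs exactly when two conditions hold. First, each student's best offer at $x$ is her assignment under $\nu$, and unmatched students have no offer. Second, the arrows of the chosen students contain no cycle. The joint density of the types is a product over students, and so is the indicator of the first condition. The second condition involves only the chosen students.
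\end{proof}

The marginal students can be sampled by \emph{cycle popping}~\cite{DBW,PW}. Give each college $c$ an infinite stack of independent cards, each showing a type with law $\cL_c^*$. While the arrows of the top cards contain a cycle, discard the cards on one such cycle. The process stops almost surely, and the final top cards have the conditional law in Lemma~\ref{lem:law}. A top card whose path leads to $0$ is never discarded.

\section{Manipulation in Logit Markets}\label{sec:logit}

In this section the market is a logit market with parameter $K$, and $Q\le(1-1/K)n$.

\paragraph{Revealing the Proposals}
Condition on the weights and the students' rankings, and reveal the scores as the colleges propose. The next proposal of a college goes to a student it has not approached, with probability proportional to her weight at that college. Call a student \emph{fresh} if she has received no proposal. At all times at least $n-Q\ge n/K$ students are fresh. Hence, given the past:
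\begin{itemize}
\item[(R1)] the proposal goes to a fresh student with probability at least $K^{-2}$;
\item[(R2)] it goes to any specified student with probability at most $K^2/n$;
\item[(R3)] its score exceeds that of the college's previous proposal (or $0$, for its first) by an exponential variable with mean at most $K/n$.
\end{itemize}

\begin{lemma}\label{lem:upper}
College $c$ has more than one stable set of students with probability at most $K^2q_c/n$. Under any stable mechanism, it can gain with probability at most $2K^6q_c^2/n$.
\end{lemma}
\begin{proof}
If $c$ has a stable set other than $\mu(c)$, then some $t\in\mu(c)$ has a stable partner better than $c$. Fix $t$ after the run has ended. Let her declare $c$ and all worse colleges unacceptable, and resume the run. By (F1), this computes the outcome for her shortened list.

A stable matching in which $t$ does better than $c$ remains stable for this list. If one exists, then by (F3) the resumed run matches $t$. That run has a single vacancy and ends as soon as a fresh student is reached. So $t$ must receive a proposal before any fresh student does. At each step, a proposal to $t$ is at most $K/(n-Q)$ times as likely as a proposal to a fresh student. The event therefore has probability at most $K^2/n$. Summing over $t\in\mu(c)$ proves the first claim.

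For the second claim, run DAA in two phases: first without $c$, and then with $c$ added. Suppose that $\psi(c)=\mu(c)$ and that $c$ can gain. By responsiveness, some report gives $c$ a student $s\notin\mu(c)$ with $s>_cw(c)$. The college-proposing run for that report can start with the same first phase. So, by (F2), $s$ prefers $c$ to whatever she holds after the first phase. In the truthful run she receives a proposal from $c$ but ends at a college that she prefers to $c$. She thus receives two proposals in the truthful second phase.

The second phase ends once $q_c$ fresh students have been reached. By (R1), its length $R$ is stochastically at most a sum of $q_c$ geometric variables with mean $K^2$. Hence $\E R^2\le2K^4q_c^2$. By (R2), some student receives two proposals in this phase with probability at most
\[
\sum_{i\ge1}\Pr(R\ge i)\,(i-1)\frac{K^2}{n}\le\frac{K^6q_c^2}{n}.
\]
Adding the probability that $\psi(c)\ne\mu(c)$ completes the proof.
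\end{proof}

\paragraph{Short Swaps}
The upper bound is a birthday bound. Swaps of length one already attain it.

\begin{lemma}\label{lem:lower}
Let $q_c\ge2$, and suppose that the colleges in $C'=\{d\ne c:q_d\le Kq_c\}$ have at least $n/K$ seats in total. Then there is a swap at $c$ with probability at least $b\min\{1,q_c^2/n\}$, where $b>0$ depends only on $K$.
\end{lemma}
\begin{proof}
Call a college $d$ \emph{good} if $x_d\ge q_d/(16Kn)$. If $d$ is not good, at least $q_d$ students score below this value at $d$. The expected number of such students is at most $q_d/16$. So $d$ is good with probability at least $15/16$. By Markov's inequality, good colleges hold at least half the seats of $C'$ with probability at least $7/8$.

By (R1), the expected number of proposals is at most $K^2n$. By (R3), $\E X\le K^3$, so $X\le4K^3$ with probability at least $3/4$. With probability at least $1/2$, therefore, $c$ is good, good colleges in $C'$ hold at least $n/(2K)$ seats, and $X\le4K^3$. Fix such cutoffs.

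Put $\kappa=e^{-4K^4}$. For every weight vector, a student has no offer from a given set of colleges with probability at least $\kappa$. The density of $z_e$ on $[0,x_e]$ lies in $[\kappa,K]$. She prefers one given college to another with probability at least $1/(K+1)$. These bounds, and independence given the weights, yield the following estimates with $\beta=\kappa^3/(2K(K+1))$.
\begin{itemize}
\item[(a)] Under $\cL_c^*$, with probability at least $\beta$, the only offer is $c$.
\item[(b)] Under $\cL_d^*$, with probability at least $\beta x_c$, the offers are exactly $d$ and $c$, and $z_c\le x_c/2$.
\item[(c)] Under $\cL_c$, with probability at least $\beta x_d$, the offers are exactly $c$ and $d$, and $z_c>x_c/2$.
\end{itemize}
For (c), the event that $c$ is preferred and the stated conditions hold has unconditional probability at least $\kappa^3x_cx_d/(2(K+1))$. The conditioning event has probability at most $Kx_c$.

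Sample the market by Lemma~\ref{lem:law} and cycle popping. For good $d\in C'$, let $I_d$ indicate that the initial top card of $d$ satisfies (b) and that some non-marginal student of $c$ satisfies (c) for $d$. Put $N=\sum_dI_d$. Up to constants depending on $K$,
\[
\E I_d\ge\beta x_c\bigl(1-e^{-\beta(q_c-1)x_d}\bigr)
\gtrsim\frac{q_c}{n}\min\Bigl\{1,\frac{q_cq_d}{n}\Bigr\}
\gtrsim\frac{q_d}{n}\min\Bigl\{1,\frac{q_c^2}{n}\Bigr\}.
\]
The last step uses $q_d\le Kq_c$. Hence $\E N\gtrsim\min\{1,q_c^2/n\}$.

The cards are independent, and a student satisfies (c) for at most one $d$. So the $I_d$ have nonpositive pairwise covariances, and
\[
\Pr(N>0)\ge\frac{(\E N)^2}{\E N^2}\ge\frac{\E N}{1+\E N}.
\]
Independently, the initial top card of $c$ satisfies (a) with probability at least $\beta$. If it does and $I_d=1$, the cards forming $d\to c\to0$ are never discarded. The student in (c) then has second-best offer $d$ and is worse for $c$ than $w(d)$. She is a swap.
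\end{proof}

Lemmas~\ref{lem:swap}, \ref{lem:compare}, \ref{lem:upper} and~\ref{lem:lower} give the main result.

\begin{theorem}\label{thm:sqrt}
For every $K>1$ there is $b>0$ with the following property. Consider a logit market with parameter $K$ and $Q\le(1-1/K)n$. Let $q_c\ge2$, and suppose that the other colleges of capacity at most $Kq_c$ have at least $n/K$ seats in total. Then, under every stable mechanism,
\[
b\min\Bigl\{1,\frac{q_c^2}{n}\Bigr\}\le\Pr(c\text{ can manipulate})\le\Pr(c\text{ can gain})\le\min\Bigl\{1,\frac{2K^6q_c^2}{n}\Bigr\}.
\]
The probability that $c$ has more than one stable set is at most $K^2q_c/n$.
\end{theorem}

Applying the theorem with $2K$ in place of $K$ gives the case of equal capacities.

\begin{corollary}
Consider logit markets with fixed parameter $K$, equal capacities $q\ge2$ and $1/K\le mq/n\le1-1/K$. Under every stable mechanism, the expected fraction of colleges that can manipulate is $\Theta(\min\{1,q/m\})$. The same holds for the fraction that can gain. The expected fraction with several stable sets is $O(1/m)$.
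\end{corollary}

\section{Manipulation under Impartial Culture}\label{sec:ic}

In this section preferences follow impartial culture and all capacities equal $q$. We let $m\to\infty$ with
\begin{equation}\label{eq:regime}
q\le m^{O(1)},\qquad mq\le n,\qquad mq/n\to\rho\in(0,1].
\end{equation}
Put $\xi=-\ln(1-\rho)$ and
\[
\theta=1+\frac{(1-\rho)\ln(1-\rho)}{\rho},
\]
with $\xi=\infty$ and $\theta=1$ for $\rho=1$. Let $\delta=(\ln m)^2/m$ and $x^*=\max_cx_c$. Let $M$ be the number of colleges that can manipulate college-proposing DAA.

\paragraph{Cutoffs}
We first locate the cutoffs.

\begin{lemma}\label{lem:cutoffs}
With probability tending to one, every college makes $O(n\delta)$ offers and $x^*=O(\delta)$. Moreover, the following limits hold in probability.
\begin{itemize}
\item[(i)] $X\to\xi$.
\item[(ii)] If $\rho<1$, the empirical distribution of the number of offers per student tends to $\mathrm{Poisson}(\xi)$.
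\item[(iii)] If $q\ge m^{1/4}$, then $\sum_c|x_c/X-1/m|\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
The offers are exactly the proposals of the truthful run. Generate them from a sequence of independent uniform students, skipping a term if the current proposer has already approached that student. The run ends at the time $\tau$ when $Q$ distinct students have appeared.

The coupon-collector time $\tau$ has mean $n\xi_n$, where $\xi_n=\sum_{j=n-Q+1}^n1/j\to\xi$. Its variance is at most $2n^2/(n-Q+1)$. So $\tau/(n\xi_n)\to1$ in probability. With probability tending to one, $\tau\le2n\ln n$, and no student appears more than $\ell=\lceil12\ln n\rceil$ times by then.

Stop the run if a student is about to receive more than $\ell$ proposals. For each student, sample in advance a uniform order of her first $\ell$ proposals. Call a proposal \emph{safe} if it is the best of these $\ell$. Fix $c$, and reveal whether each of its proposals is safe when it is made. Since $c$ never returns to a student, each is safe with conditional probability $1/\ell$. Safe proposals are never rejected, so $c$ makes at most $q$ of them.

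Take $R=\lceil\ell(2q+16\ln n)\rceil=O(n\delta)$. College $c$ makes $R$ proposals before the run stops with probability at most $\Pr(\mathrm{Bin}(R,1/\ell)\le q)\le n^{-2}$. A union bound gives the claim about offers. By Chernoff's bound, with probability tending to one each college has at least $R$ scores below $2R/n$. This gives $x^*=O(\delta)$.

While no college exceeds $R$ proposals, a term is skipped with conditional probability at most $R/n=o(1)$. The total number of offers is thus $(1+o(1))n\xi_n$. For $\rho<1$, the offers differ from the first $\lfloor n\xi\rfloor$ terms of the sequence in $o(n)$ terms, which gives (ii). Given all rankings, the cutoffs are independent order statistics. If $c$ makes $N_c$ offers, then $x_c$ has mean $N_c/(n+1)$ and variance at most $N_c/n^2$. Chebyshev's inequality gives (i).

For (iii), let $D_J(x)$ be the probability that a type's best offer at $x$ lies in $J\subseteq C$. This event is increasing in the cutoffs of $J$ and decreasing in the others, and $D_J$ is $1$-Lipschitz in each coordinate. Apply Hoeffding's inequality to all $2^m$ sets $J$ and all $(n+1)^m$ points of the grid of mesh $1/n$. By monotonicity, with probability tending to one, the empirical frequency differs from $D_J(x)$ by $O(\sqrt{m\ln n/n})=o(1)$, simultaneously for all $J$ and $x$. At the actual cutoffs this frequency is $|J|q/n$. Hence $\sum_c|D_{\{c\}}(x)-q/n|\to0$. Finally, with $G(y)=\prod_e(1-yx_e)$,
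\[
D_{\{c\}}(x)=x_c\int_0^1\prod_{e\ne c}(1-yx_e)\,dy=(1+O(\delta))\,x_c\int_0^1G(y)\,dy .
\]
Normalizing gives (iii).
\end{proof}

From now on we condition on the cutoffs and work along an arbitrary sequence of cutoff vectors satisfying $x^*=O(\delta)$, (i) and (iii). The limits that we obtain then hold unconditionally.

\paragraph{Arrow Probabilities}
Under both $\cL_c$ and $\cL_c^*$, the second-best offer has law $P(c,\cdot)$. Up to a common factor,
\[
P(c,d)\propto x_d\int_0^1y\prod_{e\ne c,d}(1-yx_e)\,dy\quad(d\ne c),
\qquad P(c,0)\propto\prod_{e\ne c}(1-x_e).
\]
Let $h=\int_0^1yG(y)\,dy$, and define a probability vector on $C\cup\{0\}$ by
\[
\omega_d=\frac{x_dh}{Xh+G(1)},\qquad\omega_0=\frac{G(1)}{Xh+G(1)}.
\]
Then $\max_{d\in C}\omega_d=O(\delta)$, and for some $\gamma=1+O(\delta)$,
\begin{equation}\label{eq:rankone}
\gamma^{-1}\omega_e\le P(c,e)\le\gamma\,\omega_e\qquad\text{for all }e\ne c.
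\end{equation}

Moreover, $\omega(C)\to\theta$. If $\xi<\infty$, then $G(y)\to e^{-\xi y}$ uniformly, which gives $\omega_0\to\xi/(e^\xi-1)=1-\theta$. If $\xi=\infty$, then $G(1)\le e^{-X}$, while $G(y)\ge1-Xy$ gives $h\ge1/(6X^2)$ for $X\ge1$. So $\omega_0\to0$.

We need two further facts. First, given a student's two best offers $c$ and $d$, her third is $e$ with probability proportional to
\[
x_e\int_0^1y^2\prod_{f\ne c,d,e}(1-yx_f)\,dy,
\]
provided that it exists. So it is $e$ with probability $O(x_e/X)=O(\omega_e)$. Second, given all students' ordered lists of offers, the scores attached to offers from $c$ are independent and uniform on $[0,x_c]$, apart from the score of $w(c)$.

Applying~\eqref{eq:rankone} to all $m$ arrows at once would lose too much. The next lemma applies it only to the arrows of interest.

\begin{lemma}\label{lem:arrows}
Let $H$ be an acyclic set of arrows between colleges, with distinct tails, and let $V$ be its set of endpoints. The probability that the forest contains $H$ lies within a factor $\gamma^{2|V|}$ of $\prod_{(d\to e)\in H}\omega_e$.
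\end{lemma}
\begin{proof}
Condition on the arrows leaving $C\setminus V$. They divide $C\cup\{0\}$ into trees rooted at $0$ and at the members of $V$. Let $W_i$ be the total $\omega$-weight of the tree rooted at $i$. These weights sum to one.

Suppose first that every $P(v,e)$ is replaced by $\omega_e$. Contract each tree to its root. By the weighted Cayley formula, the acyclic choices of the arrows leaving $V$ have total weight
\[
W_0\Bigl(\sum_iW_i\Bigr)^{|V|-1}=W_0.
\]
Inserting $H$ merges some trees rooted in $V$ and leaves $W_0$ unchanged. By the same formula, the acyclic choices containing $H$ have total weight $W_0\prod_{(d\to e)\in H}\omega_e$. The ratio is the claimed product. By~\eqref{eq:rankone}, restoring $P$ changes each total by a factor of at most $\gamma^{|V|}$.
\end{proof}

\paragraph{The Fraction of Manipulating Colleges}
Let $B$ be the total size of a Galton--Watson tree with $\mathrm{Poisson}(\theta)$ offspring. It is finite almost surely, with $\Pr(B=k)=e^{-\theta k}(\theta k)^{k-1}/k!$. Let $U$ be independent and uniform on $[0,1]$. Define
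\[
F(\theta,\lambda)=1-\exp\Bigl(-\theta\bigl(1-\E e^{-\lambda\theta UB}\bigr)\Bigr),\qquad F(\theta,\infty)=1-e^{-\theta}.
\]

\begin{theorem}\label{thm:fraction}
Assume impartial culture, equal capacities, \eqref{eq:regime}, and $q/m\to\lambda\in[0,\infty]$. Then $M/m\to F(\theta,\lambda)$ in probability. If $\rho<1$, the fraction of colleges that can manipulate has the same limit under every stable mechanism.
\end{theorem}
\begin{proof}
By passing to subsequences, we may assume that $q\le m^{1/4}$ throughout or $q>m^{1/4}$ throughout.

Suppose that $q\le m^{1/4}$. By Lemma~\ref{lem:arrows} and Maclaurin's inequality, the path from a given college contains at least $k$ further colleges with probability at most
\[
\gamma^{2k+2}\sum_{e_1,\dots,e_k\text{ distinct}}\ \prod_i\omega_{e_i}\le\gamma^{2k+2}e^{-k(k-1)/(2m)}.
\]
These bounds sum to $O(\sqrt m)$, since $\delta\sqrt m\to0$. By~\eqref{eq:rankone}, the expected number of returns is at most $q\gamma\sum_{e\in C}\omega_e\cdot O(\sqrt m)=o(m)$. Lemmas~\ref{lem:swap} and~\ref{lem:compare} give $M/m\to0=F(\theta,0)$.

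Now suppose that $q>m^{1/4}$. By Lemma~\ref{lem:cutoffs}(iii), all but $o(m)$ colleges satisfy $m\omega_c=\theta+o(1)$, uniformly. Call them \emph{typical}. Fix $k$, and let $H$ be a tree directed towards $c$ on a set $V$ of $k$ typical colleges. Then $T_c=H$ exactly when $H$ is present and the number $N$ of arrows entering $V$ from outside is zero. For each fixed $j$, Lemma~\ref{lem:arrows} gives
\[
\E\Bigl[\binom Nj\mathbf 1_{\{H\text{ is present}\}}\Bigr]=(1+o(1))\Bigl(\frac\theta m\Bigr)^{k-1}\frac{(\theta k)^j}{j!}.
\]
By the Bonferroni inequalities,
\[
\Pr(T_c=H)=(1+o(1))(\theta/m)^{k-1}e^{-\theta k}.
\]
Summing over the labelings of a given shape by typical colleges gives the probability of that shape under the $\mathrm{Poisson}(\theta)$ Galton--Watson law. These limits sum to one. So $T_c$ converges in distribution to that tree, and with probability tending to one it contains only typical colleges.

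The same calculation applies to two disjoint trees. An arrow from one to the other contributes a relative error of $o(1)$, again by Lemma~\ref{lem:arrows}. The subtrees of two typical colleges are therefore asymptotically disjoint and independent.

Let $d_1,\dots,d_r$ be the children of a typical college $c$, and put $B_i=|T_{d_i}|$. Write the score of $w(d_i)$ at $c$ as $(1-U_i)x_c$. Given the forest, the $U_i$ are independent and uniform. Given the forest and the $U_i$, each of the $q-1$ non-marginal students of $c$ is independently a swap with probability
\[
\sum_iU_i\,P(d\in T_{d_i})=(1+o(1))\frac\theta m\sum_iU_iB_i,
\]
where $d$ is drawn from $P(c,\cdot)$. In the limit, $r$ is $\mathrm{Poisson}(\theta)$ and the $B_i$ are independent copies of $B$. The probability of no swap thus tends to
\[
\E\exp\Bigl(-\lambda\theta\sum_{i\le r}U_iB_i\Bigr)=1-F(\theta,\lambda).
\]
For $\lambda=\infty$ this is read as $\Pr(r=0)$.

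Swaps at different colleges involve different non-marginal students and different variables $U_i$. For two typical colleges the swap events are hence asymptotically independent. By Chebyshev's inequality, the fraction of colleges with a swap tends to $F(\theta,\lambda)$.

Given the forest, a detour at $c$ has probability $O(|T_c|^2\delta)$. Since $|T_c|$ is bounded in probability, only $o(m)$ colleges have a detour in expectation. Lemmas~\ref{lem:swap} and~\ref{lem:compare} prove the first claim.

If $\rho<1$, Lemma~\ref{lem:upper} shows that the expected number of colleges with several stable sets is $O(1)$. Lemma~\ref{lem:compare} then gives the second claim.
\end{proof}

For $q/m\to\infty$, the limit is about $26\%$ at $\rho=0.5$, $52\%$ at $\rho=0.9$, and $63\%$ at $\rho=1$.

\paragraph{The Frequency of Manipulable Instances}
For fixed $q$, the fraction of manipulating colleges vanishes. The frequency of manipulable instances does not.

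\begin{theorem}\label{thm:poisson}
Assume impartial culture, a fixed common capacity $q\ge2$, and~\eqref{eq:regime}. If $\rho<1$, put
\[
\alpha=\frac{(q-1)\theta^2}{2(1-\theta)}.
\]
Then $M$ converges in distribution to $\mathrm{Poisson}(\alpha)$. The probability that the market is manipulable tends to
\begin{align*}
&1-e^{-\alpha}&&\text{under college-proposing DAA,}\\
&1-(1-\theta)e^{\theta-\alpha}&&\text{under student-proposing DAA.}
\end{align*}
If $\rho=1$, then $M\to\infty$ in probability.
\end{theorem}
\begin{proof}
\emph{Short swaps.} Fix a non-marginal student $t$ of $c$ and distinct colleges $d_1,\dots,d_k$ other than $c$, with $k$ fixed. By~\eqref{eq:rankone} and Lemma~\ref{lem:arrows}, $t$ is a swap with this path with probability
\[
(1+o(1))\,\tfrac12\,\omega_c\prod_i\omega_{d_i}.
\]
The factor $1/2$ compares two independent uniform scores. The expected number of swaps of length at most $k_0$ therefore tends to
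\[
\alpha_{k_0}=\frac{q-1}{2}\sum_{k=1}^{k_0}\theta^{k+1}.
\]

View each swap as a directed cycle, closed by an arrow $c\to d_1$ labeled $t$. Consider a fixed number of distinct swaps of length at most $k_0$. If their cycles are vertex-disjoint, Lemma~\ref{lem:arrows} shows that the probabilities asymptotically multiply. Otherwise every vertex of their union has in-degree at least one, and some vertex has in-degree at least two. Such a configuration has probability $O(\prod_v\omega_v^{\operatorname{indeg}(v)})$, and summing over its labelings gives $O(\delta)$.

By the method of factorial moments, the number of these swaps tends to $\mathrm{Poisson}(\alpha_{k_0})$. With probability tending to one, they occur at distinct colleges. If $\rho=1$, then $\alpha_{k_0}\to\infty$ as $k_0\to\infty$, which proves the last claim.

\emph{Long swaps and detours.} Let $\rho<1$, and choose a constant $\eta<1$ with $\gamma^2\omega(C)\le\eta$ for large $m$. By Lemma~\ref{lem:arrows}, the expected number of returns of length $k$ is $O(\eta^k)$, uniformly in $k$. So swaps longer than $k_0$ are negligible as $k_0\to\infty$.

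A detour consists of a return of some length $k$, a third-best offer $e$, and a path from $e$. This path visits $j\ge0$ new colleges and then meets $\{c,d_1,\dots,d_k\}$. The last step contributes a factor $O((k+1)\delta)$. The expected number of detours is therefore
\[
O\Bigl(\delta\sum_{k\ge1,\,j\ge0}(k+1)\eta^{k+j}\Bigr)=o(1).
\]
By Lemmas~\ref{lem:swap} and~\ref{lem:compare}, $M$ equals the number of swaps with probability tending to one. Hence $M$ tends to $\mathrm{Poisson}(\alpha)$.

\emph{Student-proposing DAA.} By Lemma~\ref{lem:compare}, the market is not manipulable exactly when $M=0$ and the stable matching is unique. Let $\mathcal F$ record the offers, together with the values $z$ and $y$ attached to them. It determines whether there is a swap. So it suffices to show that
\[
\Pr(\text{the stable matching is unique}\mid\mathcal F)\to(1-\theta)e^\theta
\]
in probability.

Let $r(c)$ be the best student for $c$ among those who prefer $c$ to their assignment under $\mu$. Write $c\Rightarrow d$ if $r(c)\in\mu(d)$. A stable matching is student-optimal if and only if it has no stable improvement cycle~\cite{EE}, that is, no cycle of $\Rightarrow$. So $\mu$ is the unique stable matching exactly when $\Rightarrow$ is acyclic.

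Let $b_s$ be the $y$-value of the best offer of $s$, with $b_s=1$ if she has none. Given $\mathcal F$, the unrecorded scores at $c$ are independent and uniform on $(x_c,1]$. The unrecorded $y$-values are independent and uniform on $[0,1]$. Thus the $r(c)$ are independent. Each is a uniform element of a random set that contains every student $s$ without an offer from $c$ independently with probability $b_s$. Since $\sum_sb_s\ge n-Q$ and $c$ makes $o(n)$ offers, for such $s$ we have, uniformly,
\[
\Pr(r(c)=s\mid\mathcal F)=(1+o(1))\,\frac{b_s}{\sum_{s'}b_{s'}}.
\]

Put $\omega'_d=\sum_{s\in\mu(d)}b_s/\sum_sb_s=O(1/m)$. Then $c\Rightarrow d$ has conditional probability at most $(1+o(1))\omega'_d$. Equality holds unless $c$ made an offer to a student of $d$. By Lemma~\ref{lem:cutoffs}, there are only $O(\ln^2m)$ such exceptions for each $c$, one of which is $d=c$.

Given the ordered lists of offers, the $b_s$ are independent, with mean $1/(k+1)$ for a student with $k$ offers. Lemma~\ref{lem:cutoffs}(ii) gives $\sum_sb_s/n\to(1-e^{-\xi})/\xi=\rho/\xi$. The unmatched students contribute $1-\rho$ to this limit. Hence
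\[
\sum_d\omega'_d\to1-(1-\rho)\xi/\rho=\theta.
\]

There are no loops, and distinct cycles of $\Rightarrow$ are disjoint. By factorial moments, the number of cycles of length at most $k_0$ tends to a Poisson variable with mean $\sum_{k=2}^{k_0}\theta^k/k$. The expected number of longer cycles is at most $\sum_{k>k_0}(\theta+o(1))^k$. The probability of no cycle therefore tends to $\exp(-\sum_{k\ge2}\theta^k/k)=(1-\theta)e^\theta$.
\end{proof}

For example, with $q=4$ and $\rho=0.6$, the limiting frequencies are about $31\%$ under college-proposing DAA and $38\%$ under student-proposing DAA.

\section{Manipulation with Few Large Colleges}

With a fixed number of colleges, no logit assumption is needed. Let $m$ be fixed and $n\to\infty$, with $q_c/n\to\rho_c>0$ and $\sum_c\rho_c<1$. Fix a type distribution that has, for each ranking, a positive continuous density of scores on $[0,1]^m$. For instance, the students' rankings may follow a Mallows mixture with full support.

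Azevedo and Leshno~\cite{AL} proved that a continuum market with full support has a unique market-clearing cutoff vector $\bar x$, and that the stable cutoffs of the sampled markets converge to it almost surely. Here $0<\bar x_c<1$, because every college is filled and some students are unmatched. Let $\bar P$ denote $P$ at $\bar x$.

\begin{theorem}\label{thm:few}
Under these assumptions, draw a forest with probability proportional to $\prod_{c\to e}\bar P(c,e)$. The set of colleges that can manipulate college-proposing DAA converges in distribution to the set of colleges that have a child in this forest. In particular, the probability that the market is manipulable tends to
\[
1-\frac{\prod_c\bar P(c,0)}{\det\bigl(I-(\bar P(c,d))_{c,d\in C}\bigr)}>0.
\]
For large $n$, each college can manipulate every stable mechanism with probability bounded away from zero.
\end{theorem}
\begin{proof}
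For $e\neq c$, the probability $P(c,e)$ is positive and continuous in $x$ near $\bar x$. By Lemma~\ref{lem:law}, the offer forest converges to the stated law. A college without a child has no return, so it cannot manipulate college-proposing DAA.

Suppose that $d$ is a child of $c$, and fix a small $\varepsilon>0$. Given the forest, the score of $w(d)$ at $c$ has a bounded density on $[0,x_c]$. It is therefore below $x_c-\varepsilon$ with probability $1-O(\varepsilon)$. Each non-marginal student of $c$ independently has second-best offer $d$ and a score above $x_c-\varepsilon$, with probability bounded away from zero. Since $q_c\to\infty$, such a student exists with probability tending to one. Letting $\varepsilon\to0$ shows that there is a swap at $c$ with probability tending to one.

No college has a child exactly when all arrows lead to $0$. By the matrix-tree theorem, the determinant is the total weight of all forests. This gives the formula. Every forest has positive weight, so the last claim follows from Lemma~\ref{lem:compare}.
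\end{proof}

\section{Summary and Future Work}

In the unbalanced logit markets of Theorem~\ref{thm:sqrt}, the chance of having several stable sets is $O(q/n)$, while the chance of having a manipulation is of order $\min\{1,q^2/n\}$. A small core is thus not evidence that colleges cannot manipulate, and no choice of stable mechanism moves the threshold. Table~\ref{tab} collects the results.

\begin{table}[htb]
\centering\small
\begin{tabular}{p{3.2cm}p{2.7cm}p{2.1cm}l}
\toprule
Market & Mechanism & Quantity & Result\\
\midrule
Logit (Thm.~\ref{thm:sqrt}) & any stable & $c$ can manipulate & $\Theta(\min\{1,q_c^2/n\})$\\
Impartial, $q/m\to\lambda$ (Thm.~\ref{thm:fraction}) & college-proposing; any stable if $\rho<1$ & fraction of colleges & $F(\theta,\lambda)$\\
Impartial, $q$ fixed, $\rho<1$ (Thm.~\ref{thm:poisson}) & college-proposing & manipulable instance & $1-e^{-\alpha}$\\
 & student-proposing & manipulable instance & $1-(1-\theta)e^{\theta-\alpha}$\\
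Impartial, $q$ fixed, $\rho=1$ (Thm.~\ref{thm:poisson}) & college-proposing & manipulable instance & $1$\\
Fixed $m$, positive density (Thm.~\ref{thm:few}) & college-proposing & manipulating colleges & non-leaves of a forest\\
\bottomrule
\end{tabular}
\caption{Frequency of manipulation by colleges, under the assumptions of the cited theorems. All rows but the first give limits.}
\label{tab}
\end{table}

Our results concern the existence of a manipulation under complete information. A swap improves a single seat, so the results are compatible with small gains relative to the value of a whole class. How much a college must know in order to find a swap is a natural next question. We also leave open the threshold for markets with short lists or vacant seats, and for markets in which the colleges' rankings are arbitrary.

\end{document}
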